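\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ga}{\mathcal{G}_a}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\allowdisplaybreaks

\title{On the logarithmic cost of an unknown axis when testing rotational symmetry on $\Sp^2$ against tangent elliptical alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garc\'ia-Portugu\'es, Paindaveine and Verdebout showed that, against contiguous tangent elliptical alternatives, rotational symmetry can be tested with the same limiting power whether or not the axis is specified. We determine how many observations an unspecified axis nevertheless costs. On $\Sp^2$, let the density $g$ of the cosine be positive, non-constant and absolutely continuous, with finite information $\J(g)$. Then every test, even one that knows $g$, loses at least $(4+o(1))\{g(1)+g(-1)\}\log n/\J(g)$ observations in the maximin sense. The constant is sharp. The scatter test based on the spherical mean attains it exactly at the von Mises--Fisher distributions. A single adaptive scatter test attains it at every such $g$, with a size error of smaller order at each $g$. On higher-dimensional spheres, under the same regularity, plugging in a smooth moment estimator of the axis changes size and power by $O(1/n)$ only. Finally, over all angular functions on $\Sp^2$ with mean cosine bounded away from zero, the largest cost for tests that know $g$ is of exact order $\log^2n$, and an explicit unimodal distribution attains this order.
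\end{abstract}

\section{Introduction}

\subsection{Motivation}

Much of the inference on the unit sphere $\Sp^{p-1}$ of $\mathbb{R}^p$ assumes a density proportional to $g(\x^T\theta)$, with axis $\theta$ and angular function $g$. The choice $g(v)\propto e^{\kappa v}$ gives the von Mises--Fisher (vMF) model. Garc\'ia-Portugu\'es, Paindaveine and Verdebout (2020), henceforth GPV, constructed tests of this assumption for $p\ge3$ that do not require $\theta$ to be known. Their \emph{scatter test} is locally asymptotically maximin against the \emph{tangent elliptical} distributions that they introduced, and it keeps its limiting power when $\theta$ is estimated.

Limiting powers thus distinguish neither a known axis from an unknown one, nor a good estimator of the axis from a poor one. The classical way to separate such procedures is the \emph{deficiency} of Hodges and Lehmann (1970), the number of additional observations that one needs to match the other. For a nuisance parameter in a smooth model that is free to first order, this number is typically bounded, as with the variance in Student's test. For the general theory, see Pfanzagl (1979), Bickel, Chibisov and van Zwet (1981), and Bening (2000). Unbounded deficiencies are known for particular tests, such as the normal scores test (Albers, Bickel and van Zwet, 1976). The smooth theory does not apply to the present problem, because tangent elliptical densities are discontinuous at $\pm\theta$, and the position of the discontinuity is the nuisance parameter.

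The closest work concerns the Euclidean analogue of the scatter statistic. Tyler (1987), Hallin and Paindaveine (2006), and D\"urre, Vogel and Tyler (2014) give conditions under which estimating the centre does not affect the limit law of statistics built on spatial signs. Zou, Peng, Feng and Wang (2014) correct the bias that it causes in high dimensions. D\"urre et al.\ also point out that mass near the centre has two opposite effects: it destabilizes the signs, and it helps to locate the centre. We know of no lower bound beyond first order, valid for all tests, in either the Euclidean or the spherical problem.

\subsection{Summary of the main contributions}

All our results concern contiguous tangent elliptical alternatives in a fixed dimension. First, on $\Sp^2$ and for every $g$ in the regularity class of GPV, we prove that all tests lose at least an explicit multiple of $\log n$ observations. Second, we expand the size and power of the scatter test with an estimated axis. The expansion shows that the test of GPV cannot be improved at this order at vMF distributions, and it yields one test that attains the bound throughout the class. It also shows that the logarithm is absent for $p\ge4$. Third, we drop all smoothness and boundedness assumptions on $g$ and resolve the trade-off between the two effects above. If $g$ is known and the mean cosine is bounded away from zero, the cost on $\Sp^2$ can be of order $\log^2n$, and it is never of larger order.

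Section~\ref{sec:spec} sets the specified-$\theta$ benchmark and gives an exact formula for the effect of moving the axis. Section~\ref{sec:unspec} states the main results, and Section~\ref{sec:persp} lists open questions. Appendix~\ref{app:A} contains the proofs, which use the lemmas of Appendix~\ref{app:B}.

\section{The specified-$\theta$ problem}\label{sec:spec}

Let the columns of $\Gamma_\theta$ be an orthonormal basis of $\theta^\perp$. The cosine and the sign of $\X\in\Sp^{p-1}$ are $V=\X^T\theta$ and $U=U_\theta=\Gamma_\theta^T\X/\|\Gamma_\theta^T\X\|$. We write $\PP_{\theta,g}$ for the law of a random sample $\X_1,\dots,\X_n$ with density proportional to $g(\x^T\theta)$. Under this law, $U$ is uniform and independent of $V$. For a symmetric matrix $L$ with trace zero, the tangent elliptical alternative $\PP_{\theta,g,L}$ keeps the law of $V$ and the independence, but gives $U$ the density
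\[
u\mapsto(\det\Lambda)^{-1/2}(u^T\Lambda^{-1}u)^{-(p-1)/2},\qquad \Lambda=I_{p-1}+n^{-1/2}L,
\]
with respect to the uniform law. Put $\nu=(p-2)(p+1)/2$. The scatter test $\phi^{\rm sc}_\theta$ of nominal level $\alpha\in(0,1)$ rejects when
\[
Q_\theta:=\Big\|\frac1{\sqrt n}\sum_{i=1}^nH_\theta(\X_i)\Big\|^2>\chi^2_{\nu,1-\alpha},\qquad
H_\theta:=\sqrt{\frac{p^2-1}{2}}\Big(U_\theta U_\theta^T-\frac{I_{p-1}}{p-1}\Big),
\]
where the norm is the Frobenius norm. As in GPV, $\Ga$ is the class of non-constant, absolutely continuous functions $g:[-1,1]\to(0,\infty)$ such that $\J(g):=\E_{\theta,g}[\varphi_g^2(V)(1-V^2)]$ is finite, where $\varphi_g=\dot g/g$.

Except in Definition~\ref{def} and Theorem~\ref{th:plug}, we take $p=3$. We then normalize $g$ to be the density of $V$, and regard $U$ as a complex number of modulus one.

\subsection{The benchmark}

Let $W_\theta=U_\theta^2$ and $S_\theta=n^{-1/2}\sum_iW_{i,\theta}$, so that $Q_\theta=2|S_\theta|^2$. Fix $\tau>0$, and let $\mathcal L_\tau$ be the set of matrices $L$ with eigenvalues $\pm2\tau$. Let $Z$ be standard complex normal, with $\E|Z|^2=1$, and put $q=\sqrt{\log(1/\alpha)}$. The limiting power of $\phi^{\rm sc}_\theta$ against $L\in\mathcal L_\tau$ is $\beta(\tau):=\PP[|Z+\tau|>q]$. With $I_j$ denoting the modified Bessel functions, set
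\[
K:=\tfrac12\tau\beta'(\tau)=\tau qe^{-q^2-\tau^2}I_1(2\tau q)>0 .
\]

\begin{prop}\label{prop:bench}
Let $p=3$, let $\theta$ be specified and let $g$ be arbitrary. The test $\phi_\theta^{\rm sc}$ has size $\alpha+O(1/n)$ and power $\beta(\tau)+O(1/n)$ against $\mathcal L_\tau$. The maximin power of level-$\alpha$ tests against $\mathcal L_\tau$ is also $\beta(\tau)+O(1/n)$. The remainders are locally uniform in $\tau>0$.
\end{prop}

Discarding $d=O(\sqrt n)$ observations, with the alternatives kept fixed, replaces $\tau$ by $\tau\sqrt{1-d/n}$. This lowers the power by $Kd/n+O(1/n)$. One observation is therefore worth $K/n$ in power.

\subsection{Signs about a wrong axis}

Let $\vt$ make an angle $\delta\in(0,\pi/2)$ with $\theta$. We always obtain $\Gamma_\vt$ from $\Gamma_\theta$ by the rotation in the plane of $\theta$ and $\vt$ that takes $\theta$ to $\vt$. Let $b=\tan(\delta/2)U_\theta(\vt)\in\mathbb C$ be the stereographic coordinate of $\vt$, and let $R=V/\sqrt{1-V^2}$.

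\begin{prop}\label{prop:bl}
For $p=3$,
\begin{equation}\label{eq:bl}
W_\vt=\frac{U^2-2bRU-b^2}{1-2\bar bRU-\bar b^2U^2}.
\end{equation}
Under rotational symmetry about $\theta$,
\begin{equation}\label{eq:mean}
\E[W_\vt\mid V]=-b^2+\frac{(1+|b|^2)^2}{2\bar b^2}\,(|V|-\cos\delta)_+ .
\end{equation}
\end{prop}

Thus an error $\delta$ in the axis shifts the mean of $W$ by $O(\delta^2)$ when $g$ is bounded, but it moves an individual $W$ by about $\delta R$. On $\Sp^2$, the second moment of $R$ diverges logarithmically for $g\in\Ga$. This divergence is the source of the loss that we now quantify.

\section{The unspecified-$\theta$ problem}\label{sec:unspec}

For a possibly randomized test $\phi$, write
\[
\underline\beta(\phi,g):=\inf_{\theta\in\Sp^2,\ L\in\mathcal L_\tau}\E_{\theta,g,L}[\phi].
\]
Let $\beta_n(g)$ be the supremum of $\underline\beta(\phi,g)$ over the tests with $\sup_\theta\E_{\theta,g}[\phi]\le\alpha$. These tests may depend on $g$ and $\tau$, so that only the ignorance of the axis is being measured. The \emph{cost of the axis} is
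\[
d_n(g):=n\{\beta(\tau)-\beta_n(g)\}/K .
\]
By Proposition~\ref{prop:bench}, this is, up to $O(1)$, the number of observations that knowledge of the axis saves, provided that it is $O(\sqrt n)$. The first-order theory of GPV corresponds to $d_n(g)=o(n)$.

\subsection{A lower bound for all tests}

Put $\gamma(g)=g(1)+g(-1)$.

\begin{theo}\label{th:low}
Let $p=3$ and $g\in\Ga$. Every sequence of tests with $\sup_\theta\E_{\theta,g}[\phi_n]\le\alpha+o(n^{-1}\log n)$ satisfies
\[
\underline\beta(\phi_n,g)\le\beta(\tau)-\Big(\frac{4\gamma(g)}{\J(g)}+o(1)\Big)\frac{K\log n}{n}.
\]
\end{theo}

For rotation-invariant tests, the bound holds at every $\theta$ and every $L\in\mathcal L_\tau$. It shows in particular that the logarithm cannot be removed by trimming or downweighting the observations near the estimated poles.

\subsection{Scatter tests that attain the bound}

Let $T(\x)$ list a basis of the spherical harmonics of degrees $1,\dots,k$. Its sample mean $\bar T$ encodes the empirical moments of order at most $k$.

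\begin{defin}\label{def}
An estimator $\hat\theta$ is a \emph{smooth moment estimator} at $g$ if the following holds for some $k$. In a neighbourhood of $\{\E_{\theta,g}T:\theta\in\Sp^{p-1}\}$, the pair $\pm\hat\theta$ is an orthogonally equivariant function of $\bar T$. Near each $\E_{\theta,g}T$, this function is $\pm\Psi$, where $\Psi$ is smooth and $\Psi(\E_{\theta,g}T)=\theta$. We write $\sigma^2$ for the trace of the limiting covariance matrix of $\sqrt n(\Psi(\bar T)-\theta)$ under $\PP_{\theta,g}$.
\end{defin}

If $\E V\ne0$, the spherical mean $\bar\X/\|\bar\X\|$ is such an estimator, with $\sigma^2=\E[1-V^2]/(\E V)^2$.

\begin{theo}\label{th:plug}
Fix $p\ge3$, $g\in\Ga$ and $L$, and let $\hat\theta$ be a smooth moment estimator at $g$. The following hold uniformly in $\theta$ and in the eigenvectors of $L$.
\begin{enumerate}
\item[(i)] If $L=0$ or $p\ge4$, then $\E_{\theta,g,L}[\phi^{\rm sc}_{\hat\theta}]=\E_{\theta,g,L}[\phi^{\rm sc}_{\theta}]+O(1/n)$.
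\item[(ii)] If $p=3$ and $L\in\mathcal L_\tau$, then $\E_{\theta,g,L}[\phi^{\rm sc}_{\hat\theta}]=\beta(\tau)-\{\gamma(g)\sigma^2+o(1)\}Kn^{-1}\log n$.
\end{enumerate}
\end{theo}

On $\Sp^2$, the chi-squared critical value is thus accurate to $O(1/n)$, and the logarithm appears only in the power. For smooth $\varphi$, integration by parts gives
\begin{equation}\label{eq:ibp}
\E[(1-V^2)\varphi(V)\varphi_g(V)]=\E[2V\varphi(V)-(1-V^2)\varphi'(V)].
\end{equation}
Taking $\varphi=1$ and applying the Cauchy--Schwarz inequality, we see that the spherical mean has $\sigma^2\ge4/\J(g)$, with equality if and only if $\varphi_g$ is constant. Among the $g\in\Ga$ with $\E V\neq0$, the scatter test based on the spherical mean therefore attains Theorem~\ref{th:low} exactly at the vMF distributions.

For other angular functions, we combine a one-step update with score matching (Hyv\"arinen, 2005). Let $P_j$ be the Legendre polynomials, let $\tilde\theta$ maximize $\vt\mapsto\sum_{j=1}^k\{\sum_iP_j(\X_i^T\vt)\}^2$, and put $\tilde V_i=\X_i^T\tilde\theta$. Let $\hat\varphi$ minimize
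\[
\sum_{i=1}^n\big[(1-\tilde V_i^2)\{\varphi^2(\tilde V_i)+2\varphi'(\tilde V_i)\}-4\tilde V_i\varphi(\tilde V_i)\big]
\]
over polynomials of degree less than $k$. Finally, let $\hat\theta_k$ be the unit vector in the direction of
\[
\tilde\theta+\frac{2\sum_i\hat\varphi(\tilde V_i)(\X_i-\tilde V_i\tilde\theta)}{\sum_i(1-\tilde V_i^2)\hat\varphi^2(\tilde V_i)} .
\]

\begin{coro}\label{cor}
Let $p=3$. There is a sequence $k_n\to\infty$, depending on neither $g$ nor $\tau$, such that, for every $g\in\Ga$ and $\tau>0$, the scatter test based on $\hat\theta_{k_n}$ has size $\alpha+o(n^{-1}\log n)$ and attains equality in Theorem~\ref{th:low}. In particular,
\[
d_n(g)\sim\frac{4\gamma(g)}{\J(g)}\log n\qquad\text{for every }g\in\Ga .
\]
\end{coro}

The constant involves neither $\alpha$ nor $\tau$. For the vMF distribution with concentration $\kappa$, we have $\gamma=\kappa\coth\kappa$ and $\J=2(\kappa\coth\kappa-1)$, so that
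\[
d_n\sim\frac{2\log n}{1-\kappa^{-1}\tanh\kappa}.
\]
This is about $3.86\log n$ for $\kappa=2$ and $2.50\log n$ for $\kappa=5$, the two concentrations simulated by GPV.

\subsection{The least favourable angular functions}

The ratio $\gamma(g)/\J(g)$ is unbounded on $\Ga$, even away from the uniform distribution, so Corollary~\ref{cor} does not say how large the cost can be. For $0<v_0<1$, let $\mathcal G(v_0)$ be the set of \emph{all} densities on $[-1,1]$ with mean at least $v_0$.

\begin{theo}\label{th:worst}
Let $p=3$. There are constants $C_1,C_2>0$, depending only on $\alpha$, $\tau$ and $v_0$, such that, for all large $n$,
\[
C_1\log^2n\le\sup_{g\in\mathcal G(v_0)\cap\Ga}d_n(g)\le\sup_{g\in\mathcal G(v_0)}d_n(g)\le C_2\log^2n .
\]
Moreover, $d_n(g_\star)\asymp\log^2n$ for the fixed angular function $g_\star(v)\propto e^{\kappa v}\log^2\{4/(1-v)\}$, for any $\kappa\ge0$.
\end{theo}

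A logarithmic peak is therefore already the worst case. A higher peak reveals enough about the axis to offset the instability of the signs near it.

\section{Perspectives for future research}\label{sec:persp}

The upper bound of Theorem~\ref{th:worst} uses tests that know $g$. In Corollary~\ref{cor}, the size is controlled at each fixed $g$, and the sequence $k_n$ is not explicit. We do not know whether a single test with exact level under all rotationally symmetric laws can lose only $O(\log^2n)$ observations over $\mathcal G(v_0)$. Nor have we computed the lower-order terms of $d_n(g)$, which matter at moderate sample sizes. Finally, the location test of GPV is designed for alternatives against which the axis already has a first-order cost, and it requires a separate analysis.

\appendix
\section{Proofs of the main results}\label{app:A}

Throughout, $n$ is large, and $C$ and $c_0$ are positive constants that may change from line to line. Unmarked probabilities and expectations involving the sample refer to $\PP_{\theta,g}$.

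For $p=3$ and $L\in\mathcal L_\tau$, the variable $W_\theta$ is wrapped Cauchy (Kent and Tyler, 1988). Its density is $(1-\rho^2)/|1-\rho\bar\omega w|^2$, where $\omega$ is a unit complex number encoding the eigenvectors of $L$, and $\rho/(1+\rho^2)=\tau/\sqrt n$. The log-likelihood ratio with respect to $\PP_{\theta,g}$ is
\[
n\log(1-\rho^2)+2\sum_{j\ge1}\frac{\rho^j}{j}\,{\rm Re}\Big(\bar\omega^j\sum_iW_{i,\theta}^j\Big).
\]
Let $M_\theta$ be the likelihood ratio averaged over $\omega$. Put $S'_\theta=n^{-1/2}\sum_iW_{i,\theta}^2$ and $\ell(y)=e^{-\tau^2}I_0(2\tau y)$. Since $\rho=\tau n^{-1/2}+O(n^{-3/2})$,
\begin{equation}\label{eq:M}
|\log M_\theta-\log\ell(|S_\theta|)|\le Cn^{-1/2}(1+|S'_\theta|),\qquad \E M_\theta^2\le\Big(\frac{1+\rho^2}{1-\rho^2}\Big)^n\le C .
\end{equation}
The convex function $F(c):=c\alpha+\E(\ell(|Z|)-c)_+$ has its unique minimum at $c=\ell(q)$, where it equals $\beta(\tau)$. Note also that $2qe^{-q^2}\ell'(q)=4K$.

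\begin{proof}[Proof of Proposition~\ref{prop:bench}]
The size and power are given by Lemma~\ref{lem:loss}(i). Multiplying the test by a factor $1-O(1/n)$ gives it level $\alpha$. Conversely, for $c=\ell(q)$, any level-$\alpha$ test has minimal power at most $\E[M_\theta\phi]\le c\alpha+\E(M_\theta-c)_+$. This is $\beta(\tau)+O(1/n)$ by Lemma~\ref{lem:loss}(iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bl}]
The stereographic coordinate of $\X$ is $z=\varrho U$, where $\varrho^2=(1-V)/(1+V)$, so that $\varrho^{-1}-\varrho=2R$. The rotation that takes $\vt$ back to $\theta$ is $z\mapsto z'=(z-b)/(1+\bar bz)$. Hence
\[
W_\vt=\frac{z'}{\bar z'}=\frac{(U-b/\varrho)(U+b\varrho)}{(1-\bar bU/\varrho)(1+\bar b\varrho U)},
\]
which is \eqref{eq:bl}. By the symmetry $(U,R)\mapsto(-U,-R)$, we may assume that $V\ge0$. The average over $U$ is the sum of the residues of $W_\vt/U$ in the unit disc. The residue at $0$ is $-b^2$. There is one more pole, at $\varrho/\bar b$, precisely when $\varrho<|b|$, that is, when $V>\cos\delta$. Its residue is
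\[
\frac{(1+|b|^2)(|b|^2-\varrho^2)}{\bar b^2(1+\varrho^2)}=\frac{(1+|b|^2)^2}{2\bar b^2}(V-\cos\delta).\qedhere
\]
\end{proof}

For $g\in\Ga$, continuity at $\pm1$ gives, as $u\to\infty$,
\begin{equation}\label{eq:tail}
\PP[|R|>u]\sim\frac{\gamma(g)}{2u^2},\qquad \E[R^2;|R|\le u]\sim\gamma(g)\log u .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:low}]
We apply Lemma~\ref{lem:low} with $\eps_n^2=\gamma(g)\log n/(2n)$. Fix finitely many $t_j\in\mathbb C$ with prior weights $\pi_j$, and let $\vt_j$ have coordinate $b_j=t_j/(2\sqrt n)$. Local asymptotic normality for $g\in\Ga$ (GPV, Theorem~3) gives
\[
\log\frac{d\PP_{\vt_j,g}}{d\PP_{\theta,g}}={\rm Re}(\bar t_j\Delta_n)-\frac{\J(g)}4|t_j|^2+o_\PP(1),\qquad
\Delta_n=\frac1{\sqrt n}\sum_i\varphi_g(V_i)\sqrt{1-V_i^2}\,U_i .
\]
Take $h=n^{-1/2}(1+\max_j|t_j|)$ in Lemma~\ref{lem:lin}. By \eqref{eq:tail}, the remainder there is $O_\PP(1)$, so
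\[
\frac{S_{\vt_j}-S_\theta}{\eps_n}=\frac{\bar t_jA_3(h)-t_jA_1(h)}{n\eps_n}+o_\PP(1).
\]
Also by \eqref{eq:tail}, $\E|A_1(h)|^2=\E|A_3(h)|^2\sim n^2\eps_n^2$. The summands of $A_1(h)$ and $A_3(h)$ are $O(\sqrt n)=o(n\eps_n)$, so Lindeberg's condition holds.

Distinct positive powers of $U$ have uncorrelated real and imaginary parts. The only non-zero cross-covariance among $S_\theta$, $\Delta_n$, $A_1(h)$ and $A_3(h)$ is therefore that of $A_1(h)$ and $\Delta_n$. It satisfies
\[
\frac{|\E[A_1(h)\bar\Delta_n]|}{n\eps_n}\le\frac{\E|V\varphi_g(V)|}{\sqrt n\,\eps_n}\le\frac{\int|\dot g|}{\sqrt n\,\eps_n}\to0 .
\]
The hypotheses of Lemma~\ref{lem:low} thus hold, and its $\Lambda_j$ are the likelihood ratios of the experiment $\mathcal N(t,2\J(g)^{-1}I_2)$. The quantity $r(\pi)$ in that lemma is the quadratic Bayes risk in this experiment. Its supremum over finitely supported priors is the minimax risk $4/\J(g)$. The result follows, since $2K\eps_n^2=K\gamma(g)\log n/n$.
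\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:plug}]
By equivariance we may fix $\theta$. We view $H_\vt$ as a vector in the $\nu$-dimensional space of symmetric matrices with trace zero. It satisfies $\|H_\vt\|^2=\nu$. Under the null, $H_\theta$ is centred with identity covariance. The likelihood ratio of one observation is $1+n^{-1/2}\ip\mu{H_\theta}+O(1/n)$, where $\mu=\{(p-1)/(2(p+1))\}^{1/2}L$. Write $T_0=T-\E T$ and $Y=n^{-1/2}\sum_iT_0(\X_i)$.

\emph{Step 1: moments.} For $\vt,\vt'$ within a small distance $h$ of $\theta$, we claim that
\begin{equation}\label{eq:lip}
\E\|H_\vt-H_{\vt'}\|\le C\|\vt-\vt'\|,\qquad \|\E H_\vt-\E H_{\vt'}\|\le Ch\|\vt-\vt'\| .
\end{equation}
The $j$th derivatives of $\vt\mapsto H_\vt(\x)$ are $O(\{1-(\x^T\vt)^2\}^{-j/2})$. As $g$ is bounded, they have bounded expected norm when $j<p-1$. This proves the first inequality. For $p\ge4$ it also proves the second, because the first derivative at $\theta$ is odd in $U$ and so has mean zero. For $p=3$ the second follows from \eqref{eq:mean}, since $\E(|V|-\cos\delta)_+$ is $O(\delta^4)$ and has derivative $O(\delta^3)$.

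Let $m(\vt)=\E\|H_\vt-H_\theta\|^2/\nu$ and $h=\|\vt-\theta\|$. The same derivative bound for $p\ge4$, and \eqref{eq:tail} with \eqref{eq:taylor} below for $p=3$, give
\begin{equation}\label{eq:m}
m(\vt)=O(h^2)\quad(p\ge4),\qquad m(\vt)\sim2\gamma(g)h^2\log(1/h)\quad(p=3),\qquad h\to0 .
\end{equation}

\emph{Step 2: reduction to a fixed axis.} Let $N$ be the dimension of $(T_0,H_\theta)$. No non-trivial linear combination of its components is constant on $\Sp^{p-1}\setminus\{\pm\theta\}$, because $\ip v{H_\theta}$ is discontinuous at $\theta$ unless $v=0$. Its derivatives at $N$ suitable points therefore span $\mathbb R^N$. Hence $(\x_1,\dots,\x_N)\mapsto\sum_i(T_0,H_\vt)(\x_i)$ is a submersion on a fixed open set, for all $\vt$ near $\theta$.

Since $g$ is bounded below, the law of a block of $N$ observations under $\PP_{\theta,g,L}$ can be written as $\eps\lambda_0+(1-\eps)\lambda_1$. Here $\eps>0$ is fixed, and $\lambda_0$ is a fixed smooth law with compact support in that open set. The image of $\lambda_0$ has a smooth compactly supported density, which depends smoothly on $\vt$. Let $\Omega$ be the event that at least one of the $n'=\lfloor n/N\rfloor$ blocks is drawn from $\lambda_0$. On $\Omega$, the pair $(Y,n^{-1/2}\sum_iH_\vt(\X_i))$ has a density $f_\vt(y,s)$ that is jointly continuous in $(\vt,y,s)$.

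Put $\vt(y)=\Psi(\E T+n^{-1/2}y)$ and $\mathcal B=\{s:\|s\|^2\le\chi^2_{\nu,1-\alpha}\}$. The events $\Omega^c$ and $\{\|Y\|>\log n\}$ have probability $o(1/n)$, the latter by Hoeffding's inequality. Consequently,
\begin{equation}\label{eq:rice}
1-\E_{\theta,g,L}[\phi^{\rm sc}_{\hat\theta}]=\int_{\|y\|\le\log n}\int_{\mathcal B}f_{\vt(y)}(y,s)\,ds\,dy+o(1/n),
\end{equation}
and the same holds for $\phi^{\rm sc}_\theta$ with $f_\theta$. Indeed, the underlying identity of laws is immediate when $\vt(\cdot)$ is a step function. It passes to the limit because, on $\{\|Y\|\le\log n\}$, almost surely no $\X_i$ equals $\pm\hat\theta$. To see this, note that $\X_i\mapsto\Psi(\bar T)$ is a contraction when the other observations are fixed, so $\X_i=\pm\Psi(\bar T)$ has at most two solutions.

\emph{Step 3: Fourier inversion.} Let $\xi=(u,v)$, where $v$ is real and $u$ is complex with $\|{\rm Im}\,u\|\le1$, and extend $\ip\cdot\cdot$ bilinearly. Put
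\[
\chi_\vt(\xi)=\E_{\theta,g,L}\exp\{in^{-1/2}(\ip u{T_0}+\ip v{H_\vt})\}.
\]
With $\hat\lambda_0,\hat\lambda_1$ denoting the corresponding transforms of a block, the transform of $f_\vt$ is
\[
\big[\{\eps\hat\lambda_0+(1-\eps)\hat\lambda_1\}^{n'}-\{(1-\eps)\hat\lambda_1\}^{n'}\big]\chi_\vt^{\,n-Nn'} .
\]
Fix a small $\eta>0$. We always have $|\hat\lambda_1|\le e^{C/\sqrt n}$. For $\|\xi\|>\eta\sqrt n$, we have $|\hat\lambda_0|\le\min\{1-c_0,C(\|\xi\|/\sqrt n)^{-N-1}\}$. The transform is then at most $Cne^{-c_0n}|\hat\lambda_0|$ in modulus, and its integral over this region is exponentially small. For $\|\xi\|\le\eta\sqrt n$, it equals $\chi_\vt^n+O(e^{-c_0n})$. There $|\chi_\vt^n|\le Ce^{-c_0\|\xi\|^2}$, since the summands are bounded, their covariance is non-singular, and $T_0$ has mean $O(n^{-1/2})$. So only the region $\|\xi\|\le\log n$ matters.

Suppose that $z:=1+\sqrt n\|\vt-\theta\|\le C\log n$, and put $G=H_\vt-H_\theta$. Taylor's formula and \eqref{eq:lip} give $n(\chi_\vt-\chi_\theta)=\Pi_\vt+O((1+\|\xi\|)^3z/n)$, where
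\[
\Pi_\vt(u,v)=i\sqrt n\,\E\ip vG+\E\big[\ip vG\big(i\ip\mu{H_\theta}-\ip u{T_0}-\ip v{H_\theta}-\tfrac12\ip vG\big)\big].
\]
Moreover, $|\Pi_\vt|\le C(1+\|\xi\|)^2z^2/\sqrt n$. Let $\psi$ be the Gaussian limit of $\chi^n_\theta$, so that $\chi_\theta^n=\psi\{1+O((1+\|\xi\|)^3/\sqrt n)\}$. It follows that
\[
\chi_\vt^n-\chi_\theta^n=\Pi_\vt\psi+O(z^4e^{-c_0\|\xi\|^2}/n).
\]
Let $e_\vt$ be the inverse transform of $\Pi_\vt\psi$. It is a Gaussian density times a quadratic polynomial whose coefficients are linear in those of $\Pi_\vt$. Inverting along ${\rm Im}\,u=-y/\|y\|$ yields
\[
f_\vt(y,s)-f_\theta(y,s)=e_\vt(y,s)+O(z^4e^{-\|y\|}/n).
\]
For $\vt=\vt(y)$ we have $z\le C(1+\|y\|)$, so the remainder contributes $O(1/n)$ to \eqref{eq:rice}.

\emph{Step 4: averaging.} Let $\dot\Psi$ be the derivative of $\Psi$ at $\E T$. By equivariance, it maps onto $\theta^\perp$. Put $t=\dot\Psi y$, and let $\vt_t$ be the unit vector in the direction of $\theta+t/\sqrt n$. Then $\|\vt(y)-\vt_t\|\le C\|y\|^2/n$. By \eqref{eq:lip}, replacing $\vt(y)$ with $\vt_t$ changes the coefficients of $\Pi$ by $O((1+\|y\|)^3/n)$. At a cost of $O(1/n)$, we make this replacement and extend the integral to all $y$.

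Integrating out $y$ given $t$ amounts to setting $u=\dot\Psi^Tw$, with $w\in\theta^\perp$. The function $\dot\Psi T_0$ is equivariant under the orthogonal maps that fix $\theta$. It is thus isotropic and odd in $U$, hence uncorrelated with $H_\theta$. Therefore
\[
\E_{\theta,g,L}[\phi^{\rm sc}_{\theta}-\phi^{\rm sc}_{\hat\theta}]=\int\!\!\int_{\mathcal B}e^\circ_{\vt_t}(t,s)\,ds\,dt+O(1/n),
\]
where $e_\vt^\circ$ is the inverse transform of
\[
(w,v)\mapsto\Pi_\vt(\dot\Psi^Tw,v)\exp\Big\{-\frac{\sigma^2\|w\|^2}{2(p-1)}+i\ip v\mu-\frac{\|v\|^2}2\Big\}.
\]
Up to an exponentially small term, the left-hand side is unchanged when $\mu$ is conjugated by an element of $O(p-1)$. We average over this group, conjugating $s$ and $v$ at the same time and keeping $t$ and $w$ fixed. The ball $\mathcal B$ and the exponential factor are invariant. The terms of $\Pi_\vt$ of degree one in $(v,\mu)$ average to zero. By Schur's orthogonality relations, $\ip va\ip{v'}{a'}$ averages to $\ip v{v'}\ip a{a'}/\nu$. Finally, $\|H_\vt\|=\|H_\theta\|$ gives $\ip G{H_\theta}=-\|G\|^2/2$. So the two terms quadratic in $v$ cancel, and $\Pi_\vt$ averages to $-\tfrac i2m(\vt)\ip v\mu$. We conclude that
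\begin{equation}\label{eq:exp}
\E_{\theta,g,L}[\phi^{\rm sc}_{\theta}-\phi^{\rm sc}_{\hat\theta}]=\frac12\,\E[m(\vt_t)]\;\frac{d}{da}\PP\big[\chi^2_\nu(a^2\|\mu\|^2)>\chi^2_{\nu,1-\alpha}\big]\Big|_{a=1}+O(1/n),
\end{equation}
where $t$ is centred isotropic normal with $\E\|t\|^2=\sigma^2$.

The derivative vanishes for $L=0$, and it equals $2K$ for $p=3$ and $L\in\mathcal L_\tau$. By \eqref{eq:m} and dominated convergence, $n\E[m(\vt_t)]$ is $O(1)$ for $p\ge4$ and is asymptotic to $\gamma(g)\sigma^2\log n$ for $p=3$. Proposition~\ref{prop:bench} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Put $a_j=\E P_j(V)$. Since $g$ is not constant, $a_1,\dots,a_k$ are not all zero for large $k$. By the Funk--Hecke formula, the population criterion for $\tilde\theta$ is $\sum_{j=1}^ka_j^2P_j^2(\theta^T\vt)$. Its only global maxima are $\pm\theta$, and they are non-degenerate.

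By \eqref{eq:ibp}, the population version $\varphi_k$ of $\hat\varphi$ is the projection of $\varphi_g$ on the polynomials of degree less than $k$ in $L^2((1-v^2)g(v)\,dv)$. Its squared norm $\J_k$ increases to $\J(g)$. It is positive, since the right-hand side of \eqref{eq:ibp} equals $j(j+1)a_j$ for $\varphi=P_j'$. The implicit function theorem now shows that $\hat\theta_k$ is a smooth moment estimator.

The map $\vt\mapsto\E[\varphi(\X^T\vt)(I_3-\vt\vt^T)\X]$ vanishes at $\theta$ for every $\varphi$. For $\varphi=\varphi_k$, its derivative there is $-\J_k/2$ times the identity, by \eqref{eq:ibp}. So $\hat\theta_k$ has influence function $2\varphi_k(V)(\X-V\theta)/\J_k$, and $\sigma^2=4/\J_k$.

The $O(1/n)$ term in \eqref{eq:exp} depends on $g$ only through upper and lower bounds for $g$ and $\sigma^2$, and through the $C^2$ norm of $\Psi$ on a ball of fixed radius. The densities with $1/k\le g\le k$ and $\max_{j\le k}|a_j|\ge1/k$ have moment vectors in a compact set, near which $\Psi$ is smooth. Over these densities and over $0\le\tau\le k$, that term is therefore at most $C(k)/n$ for all $n$. Let $k_n\to\infty$ so slowly that $C(k_n)=o(\log n)$. Since $\J_{k_n}\to\J(g)$ for each $g\in\Ga$, \eqref{eq:exp} gives the stated size and power. Multiplying the test by a factor $1-o(n^{-1}\log n)$ gives it level $\alpha$ at $g$. This bounds $d_n(g)$ from above, and Theorem~\ref{th:low} bounds it from below.
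\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:worst}]
\emph{Step 1: the example.} Under $g_\star$, the square root of the density is proportional to $e^{\kappa\x^T\theta/2}\log(8/\|\x-\theta\|^2)$. Splitting the sphere at distance $2\delta$ from $\theta$ shows that two axes at distance $\delta$ have squared Hellinger distance $O(\delta^2\log(1/\delta))$.

Take any $\eta_n\to0$ with $\eta_n\log n\to\infty$, and let $\vt$ have coordinate $b=h=\eta_n/\sqrt{n\log n}$. Then $d\PP_{\vt,g_\star}/d\PP_{\theta,g_\star}\to1$ in probability. The density of $|R|$ at large $u$ is of order $u^{-3}\log^2u$. In the notation of Lemma~\ref{lem:lin}, this gives
\[
s_n^2:=4h^2\E|A_1(h)|^2\asymp\eta_n^2\log^2n\to\infty,\qquad n\E\min(1,|hR|^3)\asymp\eta_n^2\log n=o(s_n).
\]
The summands of $hA_j(h)$ are bounded. Lemma~\ref{lem:lin} and Lindeberg's theorem therefore give the hypotheses of Lemma~\ref{lem:low} for the two axes $\theta$ and $\vt$, with $t_j\in\{0,1\}$, $\Lambda_j=1$ and $\eps_n=s_n/\sqrt n$. Equal weights give $d_n(g_\star)\ge(\frac12+o(1))s_n^2$.

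If $d_n(g_\star)/\log^2n$ tended to zero along a subsequence, a sufficiently slow choice of $\eta_n$ would contradict this. Hence $\liminf d_n(g_\star)/\log^2n>0$. The mean of $g_\star$ is positive, and it exceeds $v_0$ for large $\kappa$. The normalized truncations $\min(g_\star,j)$ belong to $\Ga$ for large $j$ and converge to $g_\star$ in $L^1$. For fixed $n$, the map $g\mapsto\beta_n(g)$ is continuous in $L^1$. This proves the lower bounds.

\emph{Step 2: the mass near the poles.} Let $g\in\mathcal G(v_0)$. From now on, no constant depends on $g$. The cap $B(\vt,r)=\{\x:\|\x-\vt\|\le r\}$ has area $\pi r^2$ for $r\le2$. Let $P_\vt$ be the law of one observation with axis $\vt$, let $\hat P$ be the empirical law, and put
\[
\mathsf d(P,P')=\sup_{B\text{ cap}}\big|\sqrt{nP(B)}-\sqrt{nP'(B)}\big| .
\]
Caps form a Vapnik--Chervonenkis class. The relative deviation inequalities for such classes (Boucheron, Bousquet and Lugosi, 2005, Theorem~5.1) give a universal $C_0\ge1$ such that $\mathsf d(\hat P,P_\theta)\le C_0\sqrt{\log n}$ with probability at least $1-n^{-2}$. Put $N_\pm(r)=nP_\theta(B(\pm\theta,r))$ and
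\[
a=\max\{N_\pm(r)/r^2:\ 0<r\le2,\ N_\pm(r)\ge64C_0^2\log n\},\qquad\delta_n^2=\frac{\log n}a ,
\]
where the maximum is over both signs. Then $a\ge n/4$, and $N_\pm(r)\le\min(Car^2,n)$ for $r\ge\delta_n$. Let $\mathsf r$ be the distance from $\X$ to $\{\pm\theta\}$. Integration by parts gives, for $h\ge\delta_n$,
\begin{equation}\label{eq:mass}
n\E\min(1,h/\mathsf r)^2\le Cah^2\log n,\qquad n\E\min(1,h/\mathsf r)^3\le Cah^2 .
\end{equation}

\emph{Step 3: an estimator.} We construct an estimator $\hat\theta$, depending on $g$, and a variable $\zeta\ge1$ such that
\begin{equation}\label{eq:est}
\|\hat\theta-\theta\|\le\zeta\delta_n\ \text{ with probability }1-O(n^{-2}),\qquad\|\zeta\|^*_{24}\le C .
\end{equation}
The starred norm is defined in Appendix~\ref{app:B}. If $a\le225n$, the spherical mean works by Lemma~\ref{lem:ros}, since its error is at most $2\|\bar\X-\E\X\|/v_0$.

Suppose that $a>225n$. We may assume that $a=N_+(r_*)/r_*^2$ for a maximizing radius $r_*$; otherwise we estimate $-\theta$ in the same way, starting from minus the spherical mean. Let $\mathcal C$ be the compact set of all $\vt$ that lie within $1/2$ of the spherical mean and satisfy $\mathsf d(\hat P,P_\vt)\le C_0\sqrt{\log n}$. It contains $\theta$ with probability $1-O(n^{-2})$.

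The quantity $\mathsf d(P_\vt,P_{\vt'})$ depends only on $\|\vt-\vt'\|$. Let $r_1$ be the largest distance in $[0,1]$ at which it is at most $2C_0\sqrt{\log n}$. If $\theta\in\mathcal C$, then $\mathcal C\subset B(\theta,r_1)$. Every $\vt\in B(\theta,r_1)$ can be reached from $\theta$ in two steps of length $r_1$, so
\[
\mathsf d(P_\theta,P_\vt)\le4C_0\sqrt{\log n}\le\tfrac12\sqrt{N_+(r_*)} .
\]
Hence $nP_\theta(B(\vt,r_*))\ge N_+(r_*)/4$. Put $r_0=r_1+r_*$. Integrating over $\vt\in B(\theta,r_1)$ gives $\pi r_*^2N_+(r_0)\ge\pi r_1^2N_+(r_*)/4$. Together with $N_+(r_0)\ge ar_*^2$, this yields
\[
N_+(r_0)\ge ar_0^2/9,\qquad\text{and in particular}\qquad\delta_n\le r_0\le1/5 .
\]

The function $\vt\mapsto-\frac12\log(r_0^2+\|\x-\vt\|^2)$ has spherical Laplacian
\[
\frac12-\frac{2r_0^2+r_0^4/2}{(r_0^2+\|\x-\vt\|^2)^2}.
\]
Let $\Xi(\vt)$ be the sum of its gradients over $\x=\X_1,\dots,\X_n$, and let $\hat\theta$ be a measurable minimizer of $\|\Xi\|$ over $\mathcal C$ (arbitrary if $\mathcal C$ is empty). On $B(\theta,r_0)$,
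\[
{\rm div}\,\E\Xi\le\frac n2-\frac{2N_+(r_0)}{25r_0^2}\le-\frac a{225}.
\]
The field $\E\Xi$ is rotationally symmetric about $\theta$. Thus $\E\Xi(\theta)=0$, and the divergence theorem gives $\|\E\Xi(\vt)\|\ge a\|\vt-\theta\|/450$ on this cap. Put $\Xi_0=\Xi-\E\Xi$. If $\theta\in\mathcal C$, it follows that
\[
\|\hat\theta-\theta\|\le\frac{900}a\sup_{B(\theta,r_0)}\|\Xi_0\| .
\]
On the cap, the $i$th summand of $\Xi$, and $r_0$ times its derivative, are bounded by $C/(r_0+\|\X_i-\theta\|)$. By \eqref{eq:mass} and Lemma~\ref{lem:ros}, both $\Xi_0(\vt)$ and $r_0\nabla\Xi_0(\vt)$ have $\|\cdot\|^*_{24}$-norm at most $C\sqrt{a\log n}$. Morrey's inequality bounds $\sup\|\Xi_0\|^{24}$ by a constant times the average over the cap of $\|\Xi_0\|^{24}+\|r_0\nabla\Xi_0\|^{24}$. This proves \eqref{eq:est}.

\emph{Step 4: the plug-in error.} For $j\ge1$ with $h_j:=2^j\delta_n\le1/16$, let
\[
D_j=\sqrt n\sup_{|b|\le h_j}|S_\vt-S_\theta| .
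\]
Since $|R|\le\sqrt2/\mathsf r$, Lemmas~\ref{lem:ros} and~\ref{lem:lin} and \eqref{eq:mass} give $\|D_j\|_8^*\le C4^j\log n$. The event $\{\zeta\delta_n\ge1/32\}$ has probability $O(n^{-2})$. So, outside an event of probability $O(n^{-2})$,
\[
\big||S_{\hat\theta}|-|S_\theta|\big|\le D:=n^{-1/2}\sum_jD_j\ind{\zeta\ge2^{j-1}} .
\]
The inequalities of H\"older and Markov give $\|D\|_4^*\le Cn^{-1/2}\log n\sum_j4^j8^{-j}\le Cn^{-1/2}\log n$.

\emph{Step 5: duality.} Let $\bar f_0$ and $\bar f_1$ be the null and alternative densities of the sample, averaged over all rotations. Their Neyman--Pearson test is rotation-invariant, so it has constant size and constant power. Hence
\[
\beta_n(g)=\min_{c\ge0}F_n(c),\qquad F_n(c):=c\alpha+\int(\bar f_1-c\bar f_0)_+=c\alpha+\sup_\phi\int\E_{\theta,g}[(M_\theta-c)\phi]\,\frac{d\theta}{4\pi}.
\]
Let $c=\ell(y)$ with $q/2\le y\le2q$. Lemma~\ref{lem:loss}, applied with $\phi=\ind{|S_{\hat\theta}|>y}$ for the lower bound, gives
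\[
F(c)-Cn^{-1}\log^2n\le F_n(c)\le F(c)+C/n .
\]
Since $F_n$ is convex and $F$ has a strict minimum at $\ell(q)$, the minimum of $F_n$ lies in this range for all $n$ beyond a threshold that does not depend on $g$. Therefore $\beta_n(g)\ge\beta(\tau)-Cn^{-1}\log^2n$.
\end{proof}

\section{Auxiliary lemmas}\label{app:B}

Here $p=3$, and $g$ is any density on $[-1,1]$ unless stated otherwise. The constants in Lemmas~\ref{lem:ros}--\ref{lem:loss} do not depend on $g$.

The uniform law on the unit circle has characteristic function $J_0(|v|)$, and $|J_0(r)|\le\min\{1-c_0\min(1,r^2),Cr^{-1/2}\}$. Its fifth convolution power thus has a bounded density. By Plancherel's theorem, every complex measure $\lambda$ whose density with respect to this law has modulus at most $2$ satisfies
\begin{equation}\label{eq:ten}
\int_{\mathbb R^2}|\hat\lambda|^{10}\le C .
\end{equation}
To control variables on the thin event where $|S_\theta|$ is near its critical value, we define, for $Y\ge0$,
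\[
\E^*Y=\E Y+\sup_B\frac{\E[Y;S_\theta\in B]}{{\rm area}(B)},
\]
where $B$ ranges over planar Borel sets of positive finite area. For a random vector $Y$, let $\|Y\|_k^*=(\E^*|Y|^k)^{1/k}$. The functional $\E^*$ is monotone and sublinear, and it satisfies the inequalities of H\"older and Minkowski.

\begin{lem}\label{lem:ros}
We have $\E^*1\le C$. If $|\xi|\le\xi_0$ and $n\E|\xi(\X)|^2\le v$, then $\|\sum_i\{\xi(\X_i)-\E\xi\}\|_k^*\le C(k)(\sqrt v+\xi_0)$ for $k\ge2$.
\end{lem}

\begin{proof}
By the bound on $J_0$, the contribution of either half of the sample to $S_\theta$ has a density bounded by a constant. So $\E^*Y\le C\E Y$ whenever $Y$ depends only on the other half. Split the sum into two halves, and apply Rosenthal's inequality to each.
\end{proof}

\begin{lem}\label{lem:lin}
For $0<h\le1/16$, let $A_j(h)=\sum_iR_iU_i^j\ind{|hR_i|\le1/16}$. Then, for $k\ge2$,
\[
\Big\|\sup_{|b|\le h}\big|\sqrt n(S_\vt-S_\theta)-2\{\bar bA_3(h)-bA_1(h)\}\big|\Big\|_k^*\le C(k)\big\{1+nh^2+n\E\min(1,|hR|^3)\big\}.
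\]
\end{lem}

\begin{proof}
If $|b|$ and $|bR|$ are at most $1/16$, then \eqref{eq:bl} gives
\begin{equation}\label{eq:taylor}
W_\vt-W_\theta=2R(\bar bU^3-bU)+4R^2(\bar b^2U^4-|b|^2U^2)+O(|b|^2+|bR|^3).
\end{equation}
For the observations with $|hR_i|>1/16$, we use $|W_\vt-W_\theta|\le2$. The supremum is thus at most a constant times
\[
nh^2+\sum_i\min(1,|hR_i|^3)+\sum_{j\in\{2,4\}}\Big|\sum_ih^2R_i^2U_i^j\ind{|hR_i|\le1/16}\Big| .
\]
The last two sums over $i$ are centred. All three have summands bounded by one and variance at most $n\E\min(1,|hR|^3)$. Lemma~\ref{lem:ros} gives the result.
\end{proof}

\begin{lem}\label{lem:loss}
The following hold uniformly for $y$ and $\tau$ in compact subsets of $(0,\infty)$, with $c=\ell(y)$.
\begin{enumerate}
\item[(i)] $\PP_{\theta,g,L}[|S_\theta|>y]=\PP[|Z+\tau|>y]+O(1/n)$ for $L\in\mathcal L_\tau$, and likewise for $\tau=0$.
\item[(ii)] Let $n^{-1/2}\le\eps\le1$. Suppose that $|\hat S-|S_\theta||\le D$ outside an event of probability at most $\eps^4$, and that $\|D\|_4^*\le\eps$. Then $\E(M_\theta-c)_+-\E[(M_\theta-c)\ind{\hat S>y}]\le C\eps^2$.
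\item[(iii)] $c\alpha+\E(M_\theta-c)_+=F(c)+O(1/n)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The variable $W_\theta$ has mean $\rho\omega$, covariance $\frac12(1-\rho^2)I_2$ and third cumulants $O(\rho)$. For $|v|\le\log n$, the characteristic function of $S_\theta$ is therefore
\[
e^{i\tau\ip v\omega-|v|^2/4}\{1+O((1+|v|)^4/n)\}.
\]
The density of $W_\theta$ lies between $1/2$ and $2$, so its characteristic function is bounded by $(1+|J_0|)/2$ and satisfies \eqref{eq:ten}. The remaining frequencies thus contribute $o(1/n)$. By Fourier inversion, the densities of $S_\theta$ and $Z+\tau\omega$ differ uniformly by $O(1/n)$. Now integrate over $|s|\le y$.

(ii) The left-hand side equals $\E[|M_\theta-c|;\mathcal D]$, where $\mathcal D$ is the event that exactly one of $M_\theta>c$ and $\hat S>y$ holds. Put $D'=D+Cn^{-1/2}(1+|S'_\theta|)$ with $C$ large. Lemma~\ref{lem:ros} gives $\|D'\|_4^*\le C\eps$. By \eqref{eq:M} and the Cauchy--Schwarz inequality, the exceptional event and the event $\{D'>1\}$ contribute $O(\eps^2)$.

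Since $\log\ell$ is convex and strictly increasing, $|\log\ell(x)-\log\ell(y)|\ge c_0|x-y|$ for all $x\ge0$. On the rest of $\mathcal D$, \eqref{eq:M} therefore gives $||S_\theta|-y|\le D'\le1$ and $|M_\theta-c|\le CD'$. The annulus $||s|-y|\le\eps$ contributes at most $C\eps\,\E^*D'\le C\eps^2$. The annulus $2^{j-1}\eps<||s|-y|\le\min(2^j\eps,1)$ has area $O(2^j\eps)$, and there $D'\le D'^4/(2^{j-1}\eps)^3$. It contributes $O(4^{-j}\eps^2)$. Summing over $j\ge1$ proves (ii).

(iii) Apply (ii) with $\hat S=|S_\theta|$ and $\eps=n^{-1/2}$. Then use (i) and the identity $\E[\ell(|Z|);|Z|>y]=\PP[|Z+\tau|>y]$.
\end{proof}

The next lemma uses partial Fourier inversion, a classical route to conditional limit theorems (see Holst, 1981).

\begin{lem}\label{lem:cond}
Let $Y_n=\sum_i\xi_n(\X_i)$. Suppose that $(S_\theta,Y_n)$ converges in law to $(Z,Y)$, where $Y$ is a possibly degenerate Gaussian vector independent of $Z$. Let $\eps_n\to0$ and $w_0>0$. Then the event $\{||S_\theta|-q|\le w_0\eps_n\}$ has probability asymptotic to $4w_0qe^{-q^2}\eps_n$. Conditionally on it,
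\[
\big((|S_\theta|-q)/\eps_n,\ S_\theta/|S_\theta|,\ Y_n\big)
\]
converges in law to a triple $(w,\omega,Y)$ with independent components, where $w$ is uniform on $[-w_0,w_0]$ and $\omega$ is uniform on the circle.
\end{lem}

\begin{proof}
Fix $u$, and let $\chi_n(v)=\E\exp\{i\ip v{W_\theta}/\sqrt n+i\ip u{\xi_n}\}$. Then $\chi_n(v)^n\to e^{-|v|^2/4}\E e^{i\ip uY}$. The limit is not zero, so $1-|\chi_n(0)|^2\le C/n$. Apply the inequality $1-\cos x\le2\{1-\cos(x+x')\}+2(1-\cos x')$ to the differences of two independent copies. This gives
\[
1-|\chi_n(v)|^2\ge\tfrac12\{1-J_0^2(|v|/\sqrt n)\}-C/n\ge c_0\min(1,|v|^2/n)-C/n .
\]
Thus $|\chi_n(v)|^n\le Ce^{-c_0|v|^2}$ for $|v|\le\sqrt n$. By \eqref{eq:ten}, $\int_{|v|>\sqrt n}|\chi_n|^n\le Cne^{-c_0n}$. Hence $\chi_n^n$ converges in $L^1$, and the density of the measure $\E[e^{i\ip u{Y_n}};S_\theta\in ds]$ converges uniformly to $\pi^{-1}e^{-|s|^2}\E e^{i\ip uY}$. Both claims follow by integrating over the annulus and applying L\'evy's continuity theorem.
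\end{proof}

The last lemma expresses a loss of power as a conditional variance at the critical boundary, an idea of Bickel, Chibisov and van Zwet (1981). Here the variance is a posterior variance, and the bound applies to every test.

\begin{lem}\label{lem:low}
Let $g>0$, $\eps_n\to0$ and $\sqrt n\eps_n\to\infty$. Consider finitely many sequences of axes $\vt_j=\vt_{n,j}$, with prior weights $\pi_j$. Suppose that, under $\PP_{\theta,g}$,
\[
\Big(S_\theta,\ \Big(\log\frac{d\PP_{\vt_j,g}}{d\PP_{\theta,g}},\ \frac{S_{\vt_j}-S_\theta}{\eps_n}\Big)_j\Big)\ \text{ converges in law to }\ \big(Z,\ (\log\Lambda_j,\ \bar t_jZ_3-t_jZ_1)_j\big).
\]
Here $t_j\in\mathbb C$, the vector $(\log\Lambda_j)_j$ is Gaussian with $\E\Lambda_j=1$, and $Z,Z_1,Z_3$ are standard complex normal, independent of each other and of that vector. Put
\[
t_*=\frac{\sum_j\pi_j\Lambda_jt_j}{\sum_j\pi_j\Lambda_j},\qquad r(\pi)=\E\sum_j\pi_j\Lambda_j|t_j-t_*|^2 .
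\]
If $\sup_\theta\E_{\theta,g}[\phi_n]\le\alpha+o(\eps_n^2)$, then $\liminf\eps_n^{-2}\{\beta(\tau)-\underline\beta(\phi_n,g)\}\ge2Kr(\pi)$.
\end{lem}

\begin{proof}
Let $c=\ell(q)$, $M_j=M_{\vt_j}$ and $\Lambda_{n,j}=d\PP_{\vt_j,g}/d\PP_{\theta,g}$. We have $\E_{\vt_j,g}[M_j\phi_n]\ge\underline\beta(\phi_n,g)$. Lemma~\ref{lem:loss}(iii) then gives, for each $j$,
\[
\beta(\tau)-\underline\beta(\phi_n,g)+o(\eps_n^2)\ge\E_{\vt_j,g}\big[(M_j-c)_+(1-\phi_n)+(M_j-c)_-\phi_n\big].
\]
Whatever the test, the $\pi$-average of the right-hand side is at least
\begin{equation}\label{eq:min}
\E\min\Big\{\sum_j\pi_j\Lambda_{n,j}(M_j-c)_+,\ \sum_j\pi_j\Lambda_{n,j}(M_j-c)_-\Big\}.
\end{equation}
The laws $\PP_{\vt_j,g}$ and $\PP_{\theta,g}$ are mutually contiguous, so $S'_{\vt_j}/(\sqrt n\eps_n)\to0$ in $\PP_{\theta,g}$-probability. We apply Lemma~\ref{lem:cond} to the vector formed by these statistics, the $\log\Lambda_{n,j}$ and the $(S_{\vt_j}-S_\theta)/\eps_n$. Conditionally on the event of that lemma, \eqref{eq:M} shows that $(M_j-c)/\eps_n$ converges in law, jointly with the $\Lambda_{n,j}$, to $\ell'(q)(w+x_j)$, where
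\[
x_j={\rm Re}\{\bar t_j(\bar\omega Z_3-\omega\bar Z_1)\}.
\]
The variable $\bar\omega Z_3-\omega\bar Z_1$ is $\mathcal N(0,I_2)$ and independent of the $\Lambda_j$. Restrict \eqref{eq:min} to that event, apply Fatou's lemma for weak convergence, and let $w_0\to\infty$. Since $2qe^{-q^2}\ell'(q)=4K$, the lower limit in the statement is at least
\[
4K\,\E\int_{\mathbb R}\min\Big\{\sum_j\pi_j\Lambda_j(w+x_j)_+,\ \sum_j\pi_j\Lambda_j(w+x_j)_-\Big\}\,dw .
\]
Let $x_*$ be the mean of the $x_j$ with weights $\pi_j\Lambda_j$. The first sum is the smaller one exactly when $w<-x_*$, so the integral equals $\frac12\sum_j\pi_j\Lambda_j(x_j-x_*)^2$. Its expectation is $r(\pi)/2$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Albers, W., Bickel, P. J. and van Zwet, W. R. (1976). Asymptotic expansions for the power of distribution free tests in the one-sample problem. \emph{Ann. Statist.} 4, 108--156.
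\item Bening, V. E. (2000). \emph{Asymptotic Theory of Testing Statistical Hypotheses: Efficient Statistics, Optimality, Power Loss and Deficiency}. VSP, Utrecht.
\item Bickel, P. J., Chibisov, D. M. and van Zwet, W. R. (1981). On efficiency of first and second order. \emph{Internat. Statist. Rev.} 49, 169--175.
\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.
\item D\"urre, A., Vogel, D. and Tyler, D. E. (2014). The spatial sign covariance matrix with unknown location. \emph{J. Multivariate Anal.} 130, 107--117.
\item Garc\'ia-Portugu\'es, E., Paindaveine, D. and Verdebout, T. (2020). On optimal tests for rotational symmetry against new classes of hyperspherical distributions. \emph{J. Amer. Statist. Assoc.} 115, 1873--1887. arXiv:1706.05030.
\item Hallin, M. and Paindaveine, D. (2006). Semiparametrically efficient rank-based inference for shape I. Optimal rank-based tests for sphericity. \emph{Ann. Statist.} 34, 2707--2756.
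\item Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. \emph{Ann. Math. Statist.} 41, 783--801.
\item Holst, L. (1981). Some conditional limit theorems in exponential families. \emph{Ann. Probab.} 9, 818--830.
\item Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 695--709.
\item Kent, J. T. and Tyler, D. E. (1988). Maximum likelihood estimation for the wrapped Cauchy distribution. \emph{J. Appl. Stat.} 15, 247--254.
\item Pfanzagl, J. (1979). First order efficiency implies second order efficiency. In \emph{Contributions to Statistics: Jaroslav H\'ajek Memorial Volume}, 167--196. Reidel, Dordrecht.
\item Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. \emph{Ann. Statist.} 15, 234--251.
\item Zou, C., Peng, L., Feng, L. and Wang, Z. (2014). Multivariate sign-based high-dimensional tests for sphericity. \emph{Biometrika} 101, 229--236.
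\end{list}

\end{document}
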